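\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\DR}{\mathcal{D}_{\mathcal{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}_T^d}
\newcommand{\Fit}{\mathbf{Fit}_T^d}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Sublinear Dynamic Regret and Fit\\
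in Distributed Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharma, Khanduri, Shen, Bucci and Varshney bounded the dynamic regret and fit of a distributed primal-dual mirror descent algorithm under time-varying local constraints.
We give a short, self-contained proof of their theorem for the same algorithm and step sizes.
Both bounds are read off from one scalar inequality relating the local regret, the linearized constraint violation and the total movement of the iterates.
The argument uses no auxiliary multipliers and no estimates on powers of the weight matrix.
It also improves the rates: the regret exponent $\max\{a,1-a+b\}$ becomes $\max\{a,1-a\}$, and the term $T^{2+2b-2a}$ disappears from the squared fit.
A few more lines recover the original explicit constants, under a normalization that we show cannot be omitted.
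\end{abstract}

\section{Introduction}
Online Convex Optimization (OCO) models tasks such as tracking and resource allocation, in which a decision must be made before its cost is known \cite{zinkevich}.
In the distributed, constrained version, the costs and constraints are spread over a network.
An agent learns only its own functions, learns them only after acting, and exchanges messages only with its neighbors.

Sharma et al.\ \cite{sharma} proposed a primal-dual mirror descent algorithm for this problem, with primal step size $t^{-a}$ and dual regularization $t^{-b}$, where $0<b<a<1$.
Let $C_T^*$ be the path length of the optimal decisions over $T$ rounds.
Their main result \cite[Theorem 5.5]{sharma} states that the dynamic regret is $O(T^{\max\{a,1-a+b\}}+T^aC_T^*)$ and that the mean squared constraint violation is $O(T^{2-b}+T^{1+a-b}C_T^*+T^{2+2b-2a})$.
Our purpose is to prove this more simply.

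\subsection{Related Work}
\textbf{Dynamic Regret:}
Path length bounds originate with Zinkevich \cite{zinkevich}.
Shahrampour and Jadbabaie \cite{shahrampour} obtained them for distributed mirror descent.
Our treatment of the primal step is the usual one, as in \cite{shahrampour,yi20,sharma}, and rests on the three-point identity of Chen and Teboulle \cite{chen}.

\textbf{Constraints:}
Mahdavi, Jin and Yang \cite{mahdavi} regularized the dual update.
They bounded the violation by comparing the dual iterates with an arbitrary multiplier and then optimizing over that multiplier.
This is also the route of Yi et al.\ \cite{yi20}, whose dual analysis is used in \cite{sharma}.
For virtual queues without regularization, Neely and Yu \cite[Lemmas 2--4]{neely} bound the violation directly by the queue length and the movement of the iterates, and they go on to control the queue by Slater's condition.
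We adapt their two elementary queue inequalities to the regularized update, where Slater's condition is not needed.

\textbf{Distributed OCO Problems:}
Later work improved on the rates of \cite{sharma} by changing the algorithm.
Yi et al.\ \cite{yi21} use Euclidean projections and clipped constraints.
They obtain regret $O(T^{\max\{\kappa,1-\kappa\}}+T^\kappa C_T^*)$, and the bound $O(T^{1-\kappa/2})$ on a stricter measure of violation, for $\kappa\in(0,1)$.
In \cite{yi23} the dual recursion is replaced by an exact maximization, and the benchmark is static.
These results do not cover the algorithm of \cite{sharma}, but they are the closest to ours.
In particular, we borrow from them the idea of bounding the disagreement by the movement of the iterates and absorbing it in the negative Bregman term; see \cite[Lemma 1]{yi23}.
The one-step contraction that we use for the disagreement is standard; see \cite{pan} for a recent instance.

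\subsection{Our Contributions}
The proof in \cite{sharma} bounds the dual variables by induction, deduces a bound on each primal step, and propagates it through the powers of the weight matrix.
It also carries $n$ free multipliers through a drift inequality, and specializes them in one way for the regret and in another for the fit.

We replace this by three inequalities between scalars.
The main observation concerns the dual update.
For one and the same set of weights, the violation is at most the first moment of the dual iterates, while the drift controls their second moment.
The Cauchy--Schwarz inequality therefore takes the place of the free multipliers.
Together with the movement argument, this gives Theorem \ref{thm_main}, which has better rates than \cite{sharma} and holds for all $a,b\in(0,1)$.
Its proof needs no bound on an individual dual variable, and none on an individual step beyond the diameter of the domain.
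Such bounds enter only in Corollary \ref{cor_original}, where we match the numerical constants of \cite{sharma}.

\subsection{Paper Organization and Notations}
Sections \ref{sec_problem}--\ref{sec_alg} recall the problem, assumptions and algorithm of \cite{sharma}.
Section \ref{sec_bounds} states the results and Section \ref{sec_conc} concludes.
The appendices contain complete proofs.

\textbf{Notations:}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm and its operator norm.
The Frobenius norm is $\|\cdot\|_{\mathrm{Fr}}$.
Vector inequalities are componentwise.
The symbol $\E$ denotes the average over all pairs of agents $(i,j)\in[n]^2$; nothing is random.
The horizon $T\ge1$ is arbitrary, and $\sum_t$ means $\sum_{t=1}^T$.

\section{Problem Formulation}
\label{sec_problem}
In round $t$, agent $i\in[n]$ plays $\bx_{i,t}\in\cX\subseteq\mathbb{R}^d$.
It then learns a cost $f_{i,t}:\cX\to\mathbb{R}$ and a constraint function $g_{i,t}:\cX\to\mathbb{R}^m$.
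The global cost is the average $f_t=\frac1n\sum_{i=1}^nf_{i,t}$.
Every round is assumed feasible, and the benchmark and its path length are
\[
\bx_t^*\in\argmin_{\bx\in\cX}\{f_t(\bx): g_{i,t}(\bx)\le\mathbf{0}\text{ for all }i\in[n]\},
\qquad
C_T^*=\sum_t\|\bx_{t+1}^*-\bx_t^*\|.
\]

\subsection{Performance Metrics - Dynamic Regret and Fit}
Both metrics test the actions of agent $j$ against the functions of agent $i$:
\[
\Reg=\sum_t\E\big[f_{i,t}(\bx_{j,t})-f_{i,t}(\bx_t^*)\big],
\qquad
\Fit=\E\Big\|\Big[\sum_tg_{i,t}(\bx_{j,t})\Big]_+\Big\|.
\]
As in \cite{sharma}, we bound the mean squared violation
\[
V_T=\E\Big\|\Big[\sum_tg_{i,t}(\bx_{j,t})\Big]_+\Big\|^2\ \ge\ (\Fit)^2.
\]

\section{Background and Assumptions}
\subsection{Network}
\textbf{Assumption A:}
The weight matrix $\bW$ of the connected communication graph is symmetric and doubly stochastic.
Its second largest absolute eigenvalue is $\sigma=\|\bW-\frac1n\mathbf{1}\mathbf{1}^\top\|<1$.

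The strict inequality is implicit in \cite{sharma}, whose constants are infinite when $\sigma=1$.

\subsection{Local Objective Functions and Constraints}
\textbf{Assumption B:}
The set $\cX$ is convex and compact, contains $\mathbf{0}$, and has diameter at most $d(\cX)$.
Each $f_{i,t}$ and each component of $g_{i,t}$ is convex and differentiable.
There are $F,G,L>0$ such that, for all $i,t$, each $h\in\{f_{i,t},g_{i,t}\}$ is $L$-Lipschitz and satisfies $\|h\|\le F$ and $\|\nabla h\|\le G$ on $\cX$.

\subsection{Bregman Divergence}
Let $\cR$ be differentiable and $\mu$-strongly convex on $\cX$, so that
\[
\DR(\bx,\by):=\cR(\bx)-\cR(\by)-\langle\nabla\cR(\by),\bx-\by\rangle\ge\frac\mu2\|\bx-\by\|^2.
\]
Expanding the definition gives the three-point identity
\begin{equation}
\langle\nabla\cR(\by)-\nabla\cR(\bx),\bu-\by\rangle=\DR(\bu,\bx)-\DR(\bu,\by)-\DR(\by,\bx).
\label{eq_three}
\end{equation}
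\textbf{Assumption C:}
On $\cX\times\cX$, the divergence $\DR$ is $K$-Lipschitz in its first argument and convex in its second.
In particular, $0\le\DR\le Kd(\cX)$.

\subsection{Projection}
The projection $[\bz]_+$ onto the non-negative orthant is the componentwise positive part.
It is monotone and $1$-Lipschitz, and it satisfies $\bz\le[\bz]_+$ and $\|[\bz]_+\|\le\|\bz\|$.

\section{Distributed Primal-Dual Mirror Descent based Algorithm}
\label{sec_alg}
Algorithm \ref{alg} is the algorithm of \cite{sharma}.
We omit its initial round with zero functions, which only produces $\bx_{i,1}=\mathbf{0}$ and $\bq_{i,1}=\mathbf{0}$.
The step sizes are
\begin{equation}
\alpha_t=t^{-a},\qquad\beta_t=t^{-b},\qquad\gamma_t=t^{-(1-b)},\qquad a,b\in(0,1).
\label{eq_steps}
\end{equation}

\begin{algorithm}[ht]
\caption{Distributed primal-dual mirror descent \cite{sharma}}
\label{alg}
\begin{algorithmic}[1]
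\State Set $\bx_{i,1}=\mathbf{0}$ and $\bq_{i,1}=\mathbf{0}$ for all $i\in[n]$.
\For{$t=1,2,\dots$, at all agents $i$ in parallel}
\State $\ba_{i,t+1}=\nabla f_{i,t}(\bx_{i,t})+\nabla g_{i,t}(\bx_{i,t})^\top\bq_{i,t}$
\State $\by_{i,t+1}=\argmin_{\bx\in\cX}\{\alpha_{t+1}\langle\bx,\ba_{i,t+1}\rangle+\DR(\bx,\bx_{i,t})\}$ \Comment{primal step}
\State $\bb_{i,t+1}=g_{i,t}(\bx_{i,t})+\nabla g_{i,t}(\bx_{i,t})(\by_{i,t+1}-\bx_{i,t})$
\State $\bq_{i,t+1}=[\bq_{i,t}+\gamma_{t+1}(\bb_{i,t+1}-\beta_{t+1}\bq_{i,t})]_+$ \Comment{dual step}
\State $\bx_{i,t+1}=\sum_{j=1}^n[\bW]_{ij}\by_{j,t+1}$ \Comment{averaging}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Dynamic Regret and Fit Bounds}
\label{sec_bounds}
From now on Assumptions A--C hold, and the iterates are those of Algorithm \ref{alg} with the step sizes \eqref{eq_steps}.
Put
\[
B=\sqrt2\,\big(F+Gd(\cX)\big),\qquad\Lambda=\frac{\sqrt2\,L\sigma}{1-\sigma}.
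\]
Comparison with integrals gives
\begin{equation}
S_\alpha:=\sum_t\alpha_{t+1}\le\frac{T^{1-a}}{1-a},\qquad
S_\beta:=\sum_{t=1}^{T+1}\beta_t\le1+\frac{T^{1-b}}{1-b},\qquad
S_\gamma:=\sum_t\gamma_{t+1}\le\frac{T^b}{b}.
\label{eq_sums}
\end{equation}

\subsection{Some Intermediate Results}
We summarize a run by four numbers: the local regret $r$, the linearized violation $U$, the primal-dual coupling $Z$, and the total movement $M$.
They are defined by
\begin{align*}
r&=\sum_t\E\big[f_{i,t}(\bx_{i,t})-f_{i,t}(\bx_t^*)\big],
&U&=\Big(\E\Big\|\Big[\sum_t\bb_{i,t+1}\Big]_+\Big\|^2\Big)^{1/2},\\
Z&=\sum_t\E\langle\bq_{i,t},\bb_{i,t+1}\rangle,
&M&=\sum_t\delta_t,\quad\delta_t=\big(\E\|\by_{i,t+1}-\bx_{i,t}\|^2\big)^{1/2}.
\end{align*}
Each of the three steps of the algorithm yields one lemma.

\begin{lemma}[Dual step]
\label{lem_dual}
$\displaystyle\frac{U^2}{2S_\beta}\le Z+\frac{B^2}{2}S_\gamma$.
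\end{lemma}

\begin{lemma}[Primal step]
\label{lem_primal}
$\displaystyle r+Z+\frac{\mu M^2}{2S_\alpha}\le GM+2KT^a\big(d(\cX)+C_T^*\big)$.
\end{lemma}

\begin{lemma}[Averaging]
\label{lem_network}
$\Reg\le r+\Lambda M$ and $\sqrt{V_T}\le U+(G+\Lambda)M$.
\end{lemma}

\begin{rem}
Adding the first two lemmas cancels $Z$ and leaves a bound on $r$ plus a positive quadratic form in $(U,M)$.
The errors in the third lemma are only linear in $(U,M)$, so this one bound controls both metrics.
\end{rem}

\subsection{Dynamic Regret and Fit Bounds}
\begin{theorem}
\label{thm_main}
For any $a,b\in(0,1)$ and $T\ge1$, let
\[
A_T=\frac{G^2}{\mu(1-a)}T^{1-a}+\frac{B^2}{2b}T^b+2KT^a\big(d(\cX)+C_T^*\big).
\]
Then
\begin{align}
\Reg&\le A_T+\frac{\Lambda^2}{\mu(1-a)}T^{1-a},\label{eq_reg}\\
V_T&\le\Big(2+\frac{2}{1-b}T^{1-b}+\frac{4(G+\Lambda)^2}{\mu(1-a)}T^{1-a}\Big)(2FT+A_T).\label{eq_fit}
\end{align}
In particular, if $a\ge b$, then
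\[
\Reg\le O\big(T^{\max\{a,1-a\}}\big)+2KT^aC_T^*,
\qquad
V_T=O\big(T^{2-b}+T^{1+a-b}C_T^*\big).
\]
\end{theorem}

\begin{rem}
These rates imply those of \cite{sharma}.
Regret and fit are both sublinear whenever $C_T^*=o(T^{1-a})$.
For $a=b=\frac12$ the regret is $O(\sqrt T(1+C_T^*))$, whereas the exponent $\max\{a,1-a+b\}$ always exceeds $\frac12$.
\end{rem}

The constant in \eqref{eq_reg} is quadratic in $1/(1-\sigma)$, and the one in \cite{sharma} is linear.
So that nothing is lost at any horizon, we also derive the original bounds with their explicit constants.
These are
\begin{align*}
B_1&=2F+Gd(\cX),
&R&=\frac{4FLG\sqrt n\,\sigma}{\mu(1-a)(1-\sigma)},\\
R_1&=R+\frac{B_1^2}{2b}+\frac{G^2}{\mu(1-a)}+2Kd(\cX),
&D&=2+\frac{4G^2}{\mu(1-a)}+\frac{2}{1-b},\\
D_1&=2D\Big(2F+4Kd(\cX)+\frac{B_1^2}{2b}+\frac{G^2}{\mu(1-a)}\Big),
&D_2&=4KD,\qquad D_3=16L^2R^2.
\end{align*}

\begin{corollary}[Theorem 5.5 of \cite{sharma}]
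\label{cor_original}
Let $0<b<a<1$ and $F,L\ge1$. For every $T\ge1$,
\begin{align}
\Reg&\le R_1T^{\max\{a,1-a+b\}}+2KT^aC_T^*,\label{eq_old_reg}\\
V_T&\le D_1T^{2-b}+D_2T^{1+a-b}C_T^*+D_3T^{2+2b-2a}.\label{eq_old_fit}
\end{align}
For arbitrary $F,L>0$, both bounds hold with $R'=\frac{\Lambda G(1+F)}{\mu(1-a)}$ in place of $R$, and $2R'^2$ in place of $D_3$.
\end{corollary}

\begin{rem}
Since $F$ and $L$ are upper bounds, they can always be taken to be at least $1$.
This normalization is not stated in \cite{sharma}.
Some such convention is needed: Appendix \ref{app_norm} shows that the printed values of $R$ and $D_3$ can fail for very small $F$ and $L$, respectively.
\end{rem}

\section{Conclusion}
\label{sec_conc}
The regret and fit bounds of Sharma et al.\ follow from one inequality in the local regret, the linearized violation and the total movement.
The same inequality shows that their algorithm, unmodified, attains the dynamic regret rate later obtained in \cite{yi21} for a Euclidean method with clipped constraints.

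\appendix
\section{Proof of Intermediate Lemmas}

\subsection{Proof of Lemma \ref{lem_dual}}
Fix an agent and drop its index.
Write $\bq_{t+1}=[\bq_t+\gamma_{t+1}\bv_t]_+$ with $\bv_t=\bb_{t+1}-\beta_{t+1}\bq_t$.
Then $\bq_t+\gamma_{t+1}\bv_t\le\bq_{t+1}$ and $\|\bq_{t+1}\|^2\le\|\bq_t+\gamma_{t+1}\bv_t\|^2$.
Since $1/\gamma_{t+1}=(t+1)\beta_{t+1}$, these rearrange to
\begin{align}
\bb_{t+1}&\le\beta_{t+1}\big((t+1)\bq_{t+1}-t\bq_t\big),\label{eq_first}\\
\beta_{t+1}\big((t+1)\|\bq_{t+1}\|^2-t\|\bq_t\|^2\big)
&\le2\langle\bq_t,\bb_{t+1}\rangle+\gamma_{t+1}\|\bv_t\|^2-\beta_{t+1}\|\bq_t\|^2\nonumber\\
&\le2\langle\bq_t,\bb_{t+1}\rangle+\gamma_{t+1}B^2.\label{eq_second}
\end{align}
The last step uses $\|\bv_t\|^2\le2\|\bb_{t+1}\|^2+2\beta_{t+1}^2\|\bq_t\|^2$, together with $2\|\bb_{t+1}\|^2\le B^2$ and $2\gamma_{t+1}\beta_{t+1}\le1$.

Let $w_t=t(\beta_t-\beta_{t+1})$ for $t\le T$, and $w_{T+1}=(T+1)\beta_{T+1}$.
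These weights are non-negative and add up to $S_\beta$.
As $\bq_1=\mathbf{0}$, summing \eqref{eq_first} and \eqref{eq_second} over $t$ gives
\[
\sum_t\bb_{t+1}\le\sum_{t=1}^{T+1}w_t\bq_t,
\qquad
\sum_{t=1}^{T+1}w_t\|\bq_t\|^2\le2\sum_t\langle\bq_t,\bb_{t+1}\rangle+B^2S_\gamma.
\]
By Cauchy--Schwarz,
\[
\Big\|\Big[\sum_t\bb_{t+1}\Big]_+\Big\|^2
\le\Big(\sum_{t=1}^{T+1}w_t\|\bq_t\|\Big)^2
\le S_\beta\Big(2\sum_t\langle\bq_t,\bb_{t+1}\rangle+B^2S_\gamma\Big).
\]
Averaging over the agents proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem_primal}}
Fix $i$ and $t$.
Write $f,g,\bx,\bq$ for $f_{i,t},g_{i,t},\bx_{i,t},\bq_{i,t}$, and $\by,\ba,\bb,\alpha$ for $\by_{i,t+1},\ba_{i,t+1},\bb_{i,t+1},\alpha_{t+1}$.
The optimality condition for $\by$ is $\langle\alpha\ba+\nabla\cR(\by)-\nabla\cR(\bx),\bu-\by\rangle\ge0$ for all $\bu\in\cX$.
By \eqref{eq_three}, it gives
\begin{equation}
\alpha\langle\ba,\by-\bu\rangle\le\DR(\bu,\bx)-\DR(\bu,\by)-\frac\mu2\|\by-\bx\|^2.
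\label{eq_prox}
\end{equation}
Take $\bu=\bx_t^*$.
The function $f+\langle\bq,g\rangle$ is convex with gradient $\ba$ at $\bx$, and $\langle\bq,g(\bu)\rangle\le0$.
Hence
\begin{equation}
\begin{aligned}
f(\bu)&\ge f(\bx)+\langle\bq,g(\bx)\rangle+\langle\ba,\bu-\bx\rangle\\
&=f(\bx)+\langle\bq,\bb\rangle+\langle\nabla f(\bx),\by-\bx\rangle-\langle\ba,\by-\bu\rangle.
\end{aligned}
\label{eq_convex}
\end{equation}
Let $P_t=\E\,\DR(\bx_t^*,\bx_{i,t})\in[0,Kd(\cX)]$.
By Assumption C and double stochasticity,
\[
\E\,\DR(\bx_t^*,\by_{i,t+1})\ge\E\,\DR(\bx_t^*,\bx_{i,t+1})\ge P_{t+1}-K\|\bx_{t+1}^*-\bx_t^*\|.
\]
Insert \eqref{eq_prox} into \eqref{eq_convex}, average over the agents using $\E\|\by-\bx\|\le\delta_t$, and sum over $t$:
\[
r+Z+\frac\mu2\sum_t\frac{\delta_t^2}{\alpha_{t+1}}
\le GM+\sum_t\frac{P_t-P_{t+1}+K\|\bx_{t+1}^*-\bx_t^*\|}{\alpha_{t+1}}.
\]
On the left, $\sum_t\delta_t^2/\alpha_{t+1}\ge M^2/S_\alpha$ by Cauchy--Schwarz.
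On the right, $1/\alpha_t$ is increasing, so summation by parts bounds the last sum by $K(d(\cX)+C_T^*)/\alpha_{T+1}$.
Finally, $1/\alpha_{T+1}\le2T^a$. \qed

\subsection{Proof of Lemma \ref{lem_network}}
Let $\mathbf{X}_t$ and $\mathbf{Y}_t$ have rows $\bx_{i,t}^\top$ and $\by_{i,t}^\top$, and let $\mathbf{\Pi}=\mathbf{I}-\frac1n\mathbf{1}\mathbf{1}^\top$.
The disagreement in round $t$ is
\[
e_t:=\big(\E\|\bx_{i,t}-\bx_{j,t}\|^2\big)^{1/2}=\sqrt{2/n}\,\|\mathbf{\Pi}\mathbf{X}_t\|_{\mathrm{Fr}}.
\]
We have $\mathbf{\Pi}\mathbf{X}_{t+1}=(\bW-\frac1n\mathbf{1}\mathbf{1}^\top)\mathbf{\Pi}\mathbf{Y}_{t+1}$ and $\|\mathbf{\Pi}(\mathbf{Y}_{t+1}-\mathbf{X}_t)\|_{\mathrm{Fr}}\le\sqrt n\,\delta_t$.
Therefore $e_{t+1}\le\sigma(e_t+\sqrt2\,\delta_t)$.
Since $e_1=0$, summing gives $\sum_te_t\le\sigma\sum_te_t+\sqrt2\,\sigma M$, that is, $L\sum_te_t\le\Lambda M$.

The costs are $L$-Lipschitz, so $\Reg\le r+L\sum_te_t\le r+\Lambda M$.
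For the constraints,
\[
\|g_{i,t}(\bx_{j,t})-\bb_{i,t+1}\|\le L\|\bx_{j,t}-\bx_{i,t}\|+G\|\by_{i,t+1}-\bx_{i,t}\|.
\]
As $[\cdot]_+$ is $1$-Lipschitz, the triangle inequality for the norm $(\E\|\cdot\|^2)^{1/2}$ gives
$\sqrt{V_T}\le U+\sum_t(Le_t+G\delta_t)\le U+(G+\Lambda)M$. \qed

\section{Proof of Theorem \ref{thm_main}}
Add Lemmas \ref{lem_dual} and \ref{lem_primal}, and use $GM\le G^2S_\alpha/\mu+\mu M^2/(4S_\alpha)$ and \eqref{eq_sums}.
The result is
\begin{equation}
\boxed{\ r+\frac{U^2}{2S_\beta}+\frac{\mu M^2}{4S_\alpha}\le A_T.\ }
\label{eq_master}
\end{equation}
By Lemma \ref{lem_network},
\[
\Reg\le A_T+\Lambda M-\frac{\mu M^2}{4S_\alpha}\le A_T+\frac{\Lambda^2S_\alpha}{\mu},
\]
which proves \eqref{eq_reg}.
Since $r\ge-2FT$, Cauchy--Schwarz and \eqref{eq_master} give, for every $c\ge0$,
\begin{equation}
(U+cM)^2\le\Big(2S_\beta+\frac{4c^2S_\alpha}{\mu}\Big)(2FT+A_T).
\label{eq_cs}
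\end{equation}
With $c=G+\Lambda$, Lemma \ref{lem_network} and \eqref{eq_sums} now give \eqref{eq_fit}. \qed

\subsection{The Original Constants: Proof of Corollary \ref{cor_original}}
We use \eqref{eq_master} again, but estimate $\Lambda M$ directly, by the two pointwise bounds that also appear in \cite{sharma}.
By convexity $\bb_{i,t+1}\le g_{i,t}(\by_{i,t+1})$, so the dual step gives
\[
\mathbf{0}\le(t+1)\bq_{i,t+1}\le\big[t\bq_{i,t}+(t+1)^bg_{i,t}(\by_{i,t+1})\big]_+.
\]
Thus $t\|\bq_{i,t}\|$ grows by at most $F(t+1)^b$ in round $t$, and $\|\bq_{i,t}\|\le Ft^b$.
In particular $\|\bv_t\|\le B_1$, so \eqref{eq_second} holds with $B_1$ in place of $B$.
That was the only place where $B$ entered, and we now take $B=B_1$ in $A_T$.

Setting $\bu=\bx$ in \eqref{eq_prox} gives $\mu\|\by-\bx\|\le\alpha\|\ba\|\le\alpha G(1+F)T^b$ for $t\le T$.
Hence $\Lambda M\le R'T^{1-a+b}$.
Lemma \ref{lem_network}, \eqref{eq_master}, and \eqref{eq_cs} with $c=G$ then yield
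\begin{align*}
\Reg&\le A_T+R'T^{1-a+b},\\
V_T&\le2(U+GM)^2+2(\Lambda M)^2\le2DT^{1-b}(2FT+A_T)+2R'^2T^{2+2b-2a},
\end{align*}
where we used $T^{1-a}\le T^{1-b}$.
Moreover, since $b<a$,
\[
A_T\le\Big(\frac{B_1^2}{2b}+\frac{G^2}{\mu(1-a)}+2Kd(\cX)\Big)T^{\max\{a,1-a\}}+2KT^aC_T^*.
\]
Substituting gives \eqref{eq_old_reg} and \eqref{eq_old_fit} with $R'$ and $2R'^2$ in place of $R$ and $D_3$.
If $F,L\ge1$, then $\sqrt2(1+F)\le4F\sqrt n$, so $R'\le R$ and $2R'^2\le D_3$. \qed

\subsection{Why a Normalization Is Needed}
\label{app_norm}
This example is not used in the proofs above.
Fix a large $T$.
Take $n=2$, $[\bW]_{12}=1/(2T)$, $\cX=[0,\ell]$, and
\[
\cR(x)=\frac{Fx^2}{2\ell^2},\qquad f_{1,t}(x)=g_{1,t}(x)=F\Big(1-\frac x\ell\Big),\qquad f_{2,t}=g_{2,t}=0.
\]
The assumptions hold with $L=G=K=F/\ell$, $\mu=F/\ell^2$ and $\sigma=1-1/T$.
Also $x_t^*=\ell$, so $C_T^*=0$.
Agent $2$ moves only by averaging, by at most $\ell/(2T)$ per round.
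Thus $x_{2,t}\le\ell/2$ for $t\le T$, which gives $\Reg\ge FT/8$ and $V_T\ge F^2T^2/16$.

Here $B_1=3F$, $G^2/\mu=Kd(\cX)=F$ and $R=4\sqrt2F^2(T-1)/(1-a)$.
As $F\to0$ we have $R_1/F\to2+1/(1-a)$, so \eqref{eq_old_reg} fails if $T$ was chosen large enough.
If instead $F=1$ and $\ell\to\infty$, then $D_3\to0$ while $D_1$ depends only on $a$ and $b$, so \eqref{eq_old_fit} fails for large $T$.

\end{document}
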